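\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\mathbf{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\yp}{\mathbf{y_{pred}}}
\newcommand{\yt}{\mathbf{\tilde y_{pred}}}
\newcommand{\yh}{\mathbf{\hat y_{pred}}}

\begin{document}
\title{Worst-Input Amplification of I.I.D. Output Noise by the Raw Data-Driven Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the output predictor obtained from the pseudo-inverse of a noisy input-output Hankel matrix of an LTI system. When the past horizon is longer than necessary, this predictor inverts singular values that are created by noise alone, and the error bound of Kaviani, Markovsky, and Ossareh diverges as the noise vanishes. We ask how much these singular values can cost if the offline experiment is only known to satisfy the usual rank condition. The output noise is i.i.d., centered, and bounded, with a bounded density. Let $T_p$ be the past horizon, $p$ the number of outputs, and $M$ and $r$ the width and rank of the noise-free Hankel matrix. If $M\ge20(r+pT_p)$, we give a high-probability error bound that is linear in the noise level and needs no signal-to-noise condition. It contains an amplification factor of at most $c\exp(42T_p(r+pT_p)/M)$. We then find the sharp exponent for a fixed minimal system, a prediction horizon $O(T_p)$, and $T_p\ll M\ll T_p^2/\log T_p$. With probability tending to one, the factor is at most $\exp((\pi/2+o(1))T_pr/M)$ for any given input, and at small noise levels a narrowband input makes the true error exceed the noise level by this much. The predictor based on the truncated singular value decomposition has no such factor in the small-noise limit.
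\end{abstract}

\begin{IEEEkeywords}
Data-driven control, output prediction error bounds, persistency of excitation, random Hankel matrices, Remez inequality
\end{IEEEkeywords}

\section{Introduction}
The fundamental lemma \cite{willems} allows the output of an LTI system to be predicted from a Hankel matrix of recorded data. The resulting predictor is used for simulation \cite{mr} and underlies subspace predictive control \cite{spc} and data-enabled predictive control \cite{deepc}. With exact data it asks little of the experiment. Any input that meets a rank condition will do, and the record need only be a constant multiple of the horizon in length.

For noisy outputs, Kaviani, Markovsky, and Ossareh \cite{kmo} bounded the error of this \emph{raw} predictor, and of a variant that first applies the truncated singular value decomposition (TSVD). Both bounds require a signal-to-noise condition. They also showed that their first bound diverges as the noise level tends to zero, unless the past horizon equals the system order divided by the number of outputs. For a longer horizon, the noise raises the rank of the data matrix and the pseudo-inverse divides by the new singular values. Yet in their simulations, which use random inputs and short horizons, the two predictors are about equally accurate.

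Other analyses do not determine the cost of these singular values. Error decompositions and confidence regions are given in \cite{yin,dpt} in terms of the solution computed from the noisy data. The sensitivity bounds of \cite{jin} concern an estimated behavior of the correct dimension. Finite-sample studies of subspace identification do bound such singular values from below, with no input \cite{tsiamis} or a white random input \cite{he}, and Toeplitz matrices of pure noise are treated in \cite{ok}. Closest to our question is \cite{lawrence}, which studies the raw predictor under a Gaussian input, finds that deeper Hankel matrices help on long records, and leaves other inputs for future work.

This paper asks how much the raw predictor can amplify i.i.d.\ noise over \emph{all} experiments that satisfy the rank condition. For bounded noise with a bounded density, the answer is governed by
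\[
\Theta=\frac{T_p\,r}{M},
\]
where $T_p$ is the past horizon, and $r$ and $M$ are the rank and width of the noise-free Hankel matrix. Theorem~\ref{t1} gives a bound that is linear in the noise level, for any input, once $M$ exceeds a fixed multiple of the matrix height. Theorems~\ref{t2} and~\ref{t3} show that the worst-input amplification is $\exp((\pi/2+o(1))\Theta)$. They apply to every fixed minimal system when the prediction horizon is $O(T_p)$ and $T_p\ll M\ll T_p^2/\log T_p$, and the lower bound is for small noise levels. Up to a logarithm, the record must therefore be \emph{quadratic} in the horizon before the rank condition alone makes the raw predictor safe. We are not aware of an earlier result that exhibits this effect.

The cause is that the predictor fits the exact input rows along with the output rows. The rows generated by a narrowband input can approximate every signal in a frequency band of relative width $r/M$, and so they absorb the offline noise in that band. The noise then appears to have a spectral gap, in which a filter of length $T_p$ can be exponentially large at no cost in fit. The online noise has no such gap.

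Section~\ref{s2} states the problem, Section~\ref{s3} the results, and Section~\ref{s4} their consequences. Section~\ref{s5} concludes, and the proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for vertical stacking, and $e_i$ for coordinate vectors. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. For a matrix with $k$ rows, $\sigma_{\min}=\sigma_k$, which may be zero. Integrals in $\theta$, and measures of sets of $\theta$, refer to the uniform probability measure on $[-\pi,\pi]$. The Chebyshev polynomial of degree $k$ is $\mathfrak T_k$. The constants $c,c_0,c_1,c_2\ge1$ depend only on the density bound $\rho$ introduced below, and $c$ may change from line to line.

\section{Problem Formulation}\label{s2}
Consider a controllable and observable system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
\]
of order $n$ and lag $\ell$, with $m\ge1$ inputs and $p$ outputs. Let $T_p\ge\max\{\ell,1\}$, $T_f\ge1$, and $T=T_p+T_f$. We abbreviate $d=T_p$. A deterministic offline trajectory of length $L$ gives the depth-$T$ Hankel matrices $\mathcal H_u=\col(U_p,U_f)$ and $\mathcal H_y=\col(Y_p,Y_f)$. They have $M=L-T+1$ columns, and $U_p,Y_p$ hold the first $T_p$ block rows. Throughout, $\mathcal H=\col(\mathcal H_u,\mathcal H_y)$ satisfies
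\begin{equation}\label{rank}
\operatorname{rank}\mathcal H=r\triangleq mT+n .
\end{equation}
Let $H_1=\col(U_p,U_f,Y_p)$, $X=[x(0)\ \cdots\ x(M-1)]$, and $\mathcal O_j=\col(C,\dots,CA^{j-1})$. Since $\mathcal O_d$ has rank $n$, the matrices $\mathcal H$, $H_1$, and $\col(\mathcal H_u,X)$ have the same row space. By \eqref{rank}, the last of them has full row rank.

An \emph{online trajectory} is a vector $h=\col(\mathbf{u_{ini}},\mathbf{u_{pred}},\mathbf{y_{ini}})$ in the range of $H_1$. Put
\[
K=Y_fH_1^\dagger,\qquad \kappa=\|K\|,\qquad g^*=H_1^\dagger h .
\]
Then $Y_f=KH_1$, and the true future output is $\yp=Kh$. The matrix $K$ depends only on the system and the horizons.

The inputs are exact, and the measured output is $y(t)+N\xi(t)$, where $N>0$ is the noise level.

\begin{assumption}\label{a1}
The entries of $\xi$, offline and online, are i.i.d.\ with values in $[-1,1]$, mean zero, variance $v$, and a density bounded by $\rho$.
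\end{assumption}

This includes the uniform noise simulated in \cite{kmo}. Let $\Xi_j$ be the Hankel matrix of the offline $\xi$ with $j$ block rows and $M$ columns. The noise adds $\Delta_1=N\Xi_d$ to $Y_p$, a matrix $\Delta_2$ to $Y_f$, and a vector $\delta$ to $\mathbf{y_{ini}}$. A tilde marks noisy quantities, and a hat marks the blocks of the rank-$r$ TSVD $\hat{\mathcal H}$ of $\tilde{\mathcal H}$. The raw and TSVD predictions are
\[
\yt=\tilde Y_f\tilde H_1^\dagger\tilde h,\qquad \yh=\hat Y_f\hat H_1^\dagger\tilde h .
\]

The problem is to determine how large $\|\yt-\yp\|/N$ can be, with high probability, when nothing but \eqref{rank} is known about the offline trajectory. For the sharp results, we fix the system and the law of $\xi$ and take any sequence of triples $(T_p,T_f,M)$ with
\begin{equation}\label{regime}
T_f=O(T_p),\qquad T_p/M\to0,\qquad \Theta/\log M\to\infty .
\end{equation}
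Along such a sequence, $d\le r=O(d)$, $\Theta=o(d)$, and every fixed power of $M$ is $e^{o(\Theta)}$.

\section{Main Results}\label{s3}

\subsection{Preliminaries}
Let $\Pi$ be the orthogonal projector onto $\ker\mathcal H$, which has rank $M-r$. Define
\[
s=\sigma_{\min}(\Xi_d\Pi),\qquad
\Gamma=\frac{\max\{M,\|\Xi_d\|^2\}}{s\sqrt M},\qquad
\mathcal E=2\big(\kappa+\sqrt{pT_f}\big)\big(\sqrt{pT_p}+\sqrt M\|g^*\|\big).
\]
The \emph{amplification factor} $\Gamma$ does not depend on $N$ or $h$, and $\mathcal E$ does not depend on the noise.

\begin{lemma}\label{l1}
If $s>0$, then for every $N>0$, every online trajectory, and every $\delta$ with entries in $[-N,N]$,
\begin{equation}\label{det}
\|\yt-\yp\|\le\Gamma\,\mathcal E\,N .
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

To bound $s$, identify $f=\col(f_0,\dots,f_{d-1})\in\mathbb C^{pd}$ with the filter $f(z)=\sum_jf_jz^j$, and set
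\[
\phi_f(\theta)=\|f(e^{\ii\theta})\|^2,\qquad
\mathbf e(\theta)=(e^{\ii t\theta})_{t=0}^{M-1},\qquad
S_f=\int\phi_f\,\mathbf e\,\mathbf e^* .
\]
For real $f$, we have $\Xi_d^\top f=\mathcal T_f\boldsymbol\xi$, where $\boldsymbol\xi$ stacks the noise samples and the convolution matrix $\mathcal T_f$ satisfies $\mathcal T_f\mathcal T_f^\top=S_f$. The next two lemmas hold for arbitrary positive integers $p,d,r,M$.

\begin{lemma}\label{l2}
Let $\|f\|=1$. For integers $0\le j<k<M$,
\begin{equation}\label{eig}
\sum_{i>j}\lambda_i(S_f)\ge M\Big(1-\frac jk\Big)e^{-2d\tan\frac{\pi k}{2M}},
\qquad
\lambda_k(S_f)\ge\frac1Me^{-2d\tan\frac{\pi k}{2M}} .
\end{equation}
Moreover, if $\phi_1^\downarrow\ge\phi_2^\downarrow\ge\cdots$ are the values of $\phi_f$ at the $M+d$ grid points $2\pi l/(M+d)$, then
\begin{equation}\label{inter}
\phi_k^\downarrow\ge\lambda_k(S_f)\ge\phi_{k+d}^\downarrow .
\end{equation}
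\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{lemma}\label{l3}
Let Assumption~\ref{a1} hold, and let $\Pi$ be any deterministic orthogonal projector of rank $M-r$.

(a) For a real unit vector $f$, integers $J\ge1$ and $k$ with $r+2J<k<M$, and $t>0$,
\[
\Prob\big(\|f^\top\Xi_d\Pi\|\le t\sqrt M\big)\le
\Big[c\,t\Big(1-\frac{r+2J}{k}\Big)^{-1/2}e^{d\tan\frac{\pi k}{2M}}\Big]^J .
\]

(b) For an integer $q$ with $r+pd\le q\le M/20$, and $0<t\le R$,
\[
\Prob\big(s\le t\sqrt M,\ \|\Xi_d\|\le R\sqrt M\big)\le\big(c_1Rt\,e^{40dq/M}\big)^q .
\]
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Upper bounds on $\|\yt-\yp\|$}
The first theorem is non-asymptotic.

\begin{theorem}\label{t1}
Let \eqref{rank} and Assumption~\ref{a1} hold, and let $q$ be an integer with $r+pT_p\le q\le M/20$. With probability at least $1-e^{-q}$ over the offline noise, \eqref{det} holds with
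\[
\Gamma\le c\exp(42\,T_pq/M).
\]
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The same event serves all noise levels and all online trajectories. Neither $T_p=n/p$ nor a signal-to-noise condition is needed. Thus, under these hypotheses, the divergence as $N\to0$ found in \cite{kmo} belongs to the bound and not to the predictor. The second theorem sharpens the exponent.

\begin{theorem}\label{t2}
Let Assumption~\ref{a1} and \eqref{regime} hold. For every $\varepsilon>0$,
\[
\Prob\big(\Gamma\le e^{(\pi/2+\varepsilon)\Theta}\big)\to1,
\]
uniformly over the offline trajectories that satisfy \eqref{rank}.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\subsection{Lower bound on $\|\yt-\yp\|$}
A small singular value need not cause a large error, since the fitted predictor might not use the corresponding direction. Our main result shows that the full amplification does occur, for every system.

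\begin{theorem}\label{t3}
Let Assumption~\ref{a1} and \eqref{regime} hold, and let $\varepsilon>0$. For all sufficiently late members of the sequence, there are an offline trajectory satisfying \eqref{rank} and a level $N_0>0$ such that
\[
\Prob\big(\|\yt-\yp\|\ge N e^{(\pi/2-\varepsilon)\Theta}\big)\ge1-\varepsilon
\]
for every $0<N\le N_0$ and every fixed online trajectory. The probability is over the offline and online noise.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The input used in the proof is an arbitrarily small perturbation of a multisine with $r$ equally spaced low frequencies, whose spacing is slightly below $2\pi/M$. The large error appears already in the first predicted sample.

\begin{remark}\label{r1}
We have $\kappa\le\|K'\|$ whenever $Y_f=K'H_1$. Take the $K'$ that recovers the state from the last $\ell$ samples and simulates forward. This shows that $\kappa$ is bounded if $T_f$ is bounded, and grows at most polynomially in $T_f$ if $A$ has spectral radius at most one. In either case, $\mathcal E=e^{o(\Theta)}$ along \eqref{regime} whenever $\|g^*\|\le1$, for instance when $h$ is a column of $H_1$. Theorems~\ref{t2} and~\ref{t3} then match: the worst-input error at small noise levels is $N\exp((\pi/2+o(1))\Theta)$ in probability.
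\end{remark}

\section{Analysis of the Bounds}\label{s4}
We now draw the consequences for the record length and for de-noising, and examine the hypotheses.

{\bf Record length:} Let $q=r+pT_p$. By Theorem~\ref{t1}, $M\ge\max\{20,T_p\}\,q$ columns make $\Gamma$ at most a constant, with probability at least $1-e^{-q}$, for any given input. By Theorem~\ref{t3}, if $T_f=O(T_p)$ and $T_p\ll M\ll T_p^2/\log T_p$, then some input makes the error exceed $N$ by more than any power of $M$. For one input and one-step prediction, the worst-input amplification in this range is
\[
\exp\Big((1+o(1))\frac{\pi T_p^2}{2L}\Big).
\]

{\bf Comparison with TSVD:} The following routine perturbation estimate is included for comparison.

\begin{proposition}\label{p1}
For fixed data satisfying \eqref{rank} and a fixed online trajectory,
\[
\limsup_{N\to0}\ \sup\frac{\|\yh-\yp\|}{N}\le\kappa\sqrt{pT_p}+(2+4\kappa)\sqrt{pTM}\,\|g^*\|,
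\]
where the supremum is over all noise sequences with entries in $[-N,N]$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

In the setting of Remark~\ref{r1}, on the data of Theorem~\ref{t3} and at small noise levels, TSVD is therefore more accurate than the raw predictor by a factor of at least $\exp((\pi/2-o(1))\Theta)$, with probability tending to one. This is consistent with the near tie reported in \cite{kmo}, where the inputs are white and $\Theta<1/2$.

{\bf Page matrices:} If the columns of the data matrix contain disjoint samples, then $\mathcal T_f\mathcal T_f^\top=I$ for every unit $f$, and the noise matrix has independent entries. The proof of Theorem~\ref{t1} then gives $\Gamma\le c$ as soon as $M\ge20q$. This takes $20qT$ samples, which is again quadratic in the horizon. For the raw predictor and the worst input, the saving in data offered by the Hankel structure thus largely disappears.

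{\bf Set-bounded noise:} Assumption~\ref{a1} cannot be replaced by a magnitude bound alone.

\begin{proposition}\label{p2}
Let \eqref{rank} hold, let $pT_p>n$, and suppose that $\mathcal H$ still has rank $r$ without its last column. For every $N>0$ and every online trajectory, $\|\yt-\yp\|$ is unbounded over the noise sequences with entries in $[-N,N]$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

{\bf Scope of the lower bound:} The input in Theorem~\ref{t3} is narrowband, so its Hankel matrix has full rank but is badly conditioned. The theorem does not predict large errors for white inputs. It is also asymptotic, and we give no estimate of $N_0$.

\section{Conclusions and Future Work}\label{s5}
Under bounded i.i.d.\ output noise with a bounded density, and with $M\ge20(r+pT_p)$, the raw predictor has a high-probability error bound that is linear in the noise level for every experiment satisfying the rank condition. In the range \eqref{regime}, the worst-input amplification is $\exp((\pi/2+o(1))T_pr/M)$ for every minimal system, and TSVD removes it in the small-noise limit. It remains to find the exact exponent when $M$ is proportional to $T_p$, and when the condition number of the input Hankel matrix is prescribed.

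\section{Appendix}

\subsection{Proof of Lemma \ref{l1}}
Put $\mu=\max\{\sqrt M,\|\Xi_d\|\}\ge s$. The matrix $\Delta_1\Pi$ has full row rank, and the range of its pseudo-inverse lies in $\ker\mathcal H$. Hence $g^*+(\Delta_1\Pi)^\dagger(\delta-\Delta_1g^*)$ solves $\tilde H_1g=\tilde h$. The minimum-norm solution $\tilde g=\tilde H_1^\dagger\tilde h$ therefore satisfies
\[
\|\tilde g\|\le\big(\sqrt{pd}+2\mu\|g^*\|\big)/s .
\]
Since $Y_f=KH_1$, we have the usual decomposition (cf.\ \cite{yin,dpt})
\[
\yt-\yp=K\col(0,\delta-\Delta_1\tilde g)+\Delta_2\tilde g .
\]
As $\|\Delta_2\|\le N\sqrt{pT_fM}$, its norm is at most $N(\kappa+\sqrt{pT_f})(\sqrt{pd}+\mu\|\tilde g\|)$. The last factor is at most $2\Gamma(\sqrt{pd}+\sqrt M\|g^*\|)$, because $1\le\mu/s\le\Gamma=\mu^2/(s\sqrt M)$.

\subsection{Proof of Lemma \ref{l2}}
We use the sharp Remez inequality \cite[Theorem 1.2]{ty}: if $Q$ is a polynomial of degree at most $l$ and $|Q(e^{\ii\theta})|\le1$ outside a set of normalized measure at most $w\in(0,1)$, then $|Q|\le\mathfrak T_l(\sec(\pi w/2))$ on the unit circle. For $0\le y<\pi/2$, we have $y\le\operatorname{arcosh}\sec y\le\tan y$, so
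\begin{equation}\label{cheb}
\tfrac12e^{ly}\le\mathfrak T_l(\sec y)\le e^{l\tan y}.
\end{equation}

Let $\Phi=\max\phi_f$ and $b=\exp(2d\tan\frac{\pi k}{2M})$. By the Fej\'er--Riesz theorem, $\phi_f(\theta)=|Q(e^{\ii\theta})|^2$ with $\deg Q<d$. The set $\{\phi_f>\Phi/b\}$ has measure at least $k/M$, since otherwise the Remez inequality and \eqref{cheb} would give $\max\phi_f<\Phi$.

Let $P$ project onto the $j$ leading eigenvectors of $S_f$, and let $\psi=\|P\mathbf e\|^2/M$. Then $0\le\psi\le1$ and $\int\psi=j/M$. Hence
\[
\mathcal I\triangleq\frac1M\sum_{i>j}\lambda_i(S_f)=\int\phi_f(1-\psi)\ge\frac{\Phi}{b}\,\frac{k-j}{M},
\qquad
1-\mathcal I=\int\phi_f\psi\le\frac{\Phi j}{M}\le\frac{bj}{k-j}\,\mathcal I .
\]
Since $b\ge1$, this gives $\mathcal I\ge(1-j/k)/b$. Taking $j=k-1$ gives the second bound in \eqref{eig}.

Finally, $S_f$ is a principal submatrix of the Hermitian circulant of order $M+d$ whose eigenvalues are the grid values of $\phi_f$. Cauchy interlacing gives \eqref{inter}.

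\subsection{Proof of Lemma \ref{l3}}
By \cite[Theorem 1.1]{rv}, a rank-$J$ orthogonal projection of a vector with independent entries of density at most $\rho$ has density at most $(C_0\rho)^J$, where $C_0$ is an absolute constant. Integrating over a ball gives
\begin{equation}\label{sb}
\Prob\big(\|P\boldsymbol\xi\|\le t\sqrt J\big)\le(c_0t)^J,\qquad \operatorname{rank}P=J .
\end{equation}

(a) Write $\sigma_i=\sigma_i(\Pi\mathcal T_f)$, so that $\sigma_i^2\ge\lambda_{i+r}(S_f)$. For $1\le l\le M/(2J)$, let $P_l$ project onto the right singular vectors with indices in $(2J(l-1),2Jl]$. Put $Z_l=\|P_l\boldsymbol\xi\|/\sqrt{2J}$ and $w_l=2J\sigma_{2Jl}^2$. Then
\[
\|\Pi\mathcal T_f\boldsymbol\xi\|^2\ge\sum_lw_lZ_l^2,\qquad
W\triangleq\sum_lw_l\ge\sum_{i\ge2J}\sigma_i^2\ge\sum_{i>r+2J}\lambda_i(S_f).
\]
By \eqref{sb} with rank $2J$, we have $\E Z_l^{-J}\le\int_0^\infty\min\{1,c_0^{2J}y^{-2}\}\,dy=2c_0^J$. Convexity of $y\mapsto y^{-J/2}$ then gives
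\[
\E\big(\|\Pi\mathcal T_f\boldsymbol\xi\|/\sqrt W\big)^{-J}\le2c_0^J .
\]
Markov's inequality and \eqref{eig} prove (a).

(b) Take $J=2q$ and $k=10q$ in (a). Since $\tan(\pi y/2)\le2y$ on $[0,1/2]$, each unit $f$ satisfies
\[
\Prob\big(\|f^\top\Xi_d\Pi\|\le2t\sqrt M\big)\le\big(ct\,e^{20dq/M}\big)^{2q}.
\]
The unit sphere of $\mathbb R^{pd}$ has a $(t/R)$-net with at most $(3R/t)^q$ points. On the event in (b), some net point has $\|f^\top\Xi_d\Pi\|\le2t\sqrt M$. A union bound proves (b).

\subsection{Proof of Theorem \ref{t1}}
Split the columns of $\Xi_d$ by their index modulo $d$. Each of the $d$ submatrices has independent centered entries in $[-1,1]$. By \cite[Theorem 4.4.5]{hdp}, its norm is at most $c(\sqrt{pd}+\sqrt{M/d+1}+t)$ with probability at least $1-2e^{-t^2}$. Take $t^2=4q$ and add the squared norms. With probability at least $1-e^{-q}/2$, we obtain
\[
\|\Xi_d\|\le c_2\sqrt{M+dq}\le R\sqrt M,\qquad R\triangleq c_2e^{dq/(2M)} .
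\]
Now apply Lemma~\ref{l3}(b) with $t=(2ec_1Re^{40dq/M})^{-1}$. Outside a further event of probability at most $e^{-q}/2$, we have $s>t\sqrt M$. Then $\Gamma\le R^2/t\le ce^{42dq/M}$.

\subsection{Proof of Theorem \ref{t2}}
Let $\eta=\varepsilon/3$ and $\tau_i=e^{-(\pi/2+i\eta)\Theta}$ for $i=1,2$. Eventually $pd\le M$, so $\|\Xi_d\|\le M$ and $\Gamma\le M^{3/2}/s$. It therefore suffices to show that $\Prob(s\le\tau_2)\to0$. Fix an integer $\nu$ with $\nu\eta>p(2+2\eta)$, and let $J=\nu r$. We split the real unit filters into two classes.

\emph{Class I: $\lambda_{r+J}(S_f)\ge\tau_1^2$.} Here $\sigma_J(\Pi\mathcal T_f)\ge\tau_1$, so \eqref{sb} gives
\[
\Prob\big(\|f^\top\Xi_d\Pi\|\le2\tau_2\big)\le(2c_0e^{-\eta\Theta})^J .
\]
The class contains a $(\tau_2/M)$-net of itself with at most $(3M/\tau_2)^{pd}$ points, which is eventually at most $e^{p(2+2\eta)r\Theta}$. By the choice of $\nu$, the probability that some $f$ in this class has $\|f^\top\Xi_d\Pi\|\le\tau_2$ tends to zero.

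\emph{Class II: $\lambda_{r+J}(S_f)<\tau_1^2$.} We show that this class has a much smaller net. By \eqref{inter}, there is a set $\Omega$ of $r+J+d=O(r)$ grid points such that $\phi_f<\tau_1^2$ at all other grid points. Consider the quadratic form
\[
\mathcal Q_\Omega(f')=\frac1{M+d}\sum_{\theta\in\Omega}\phi_{f'}(\theta),\qquad f'\in\mathbb R^{pd}.
\]
By Parseval's identity, its eigenvalues lie in $[0,1]$ and $1-\mathcal Q_\Omega(f)\le\tau_1^2$. Its trace is $pd|\Omega|/(M+d)=O(\Theta)$. Hence the eigenvectors with eigenvalues above $1/2$ span a space of dimension $O(\Theta)$, and $f$ is within $\sqrt2\tau_1$ of that space.

Taking all choices of $\Omega$, we can cover Class II by
\[
(M+d)^{O(r)}(3/\tau_1)^{O(\Theta)}=e^{O(r\log M+\Theta^2)}=e^{o(r\Theta)}
\]
balls of radius $3\tau_1$. The class thus has a $6\tau_1$-net of that size consisting of unit vectors. If some $f$ in the class has $\|f^\top\Xi_d\Pi\|\le\tau_2$, then some net point $f'$ has $\|f'^\top\Xi_d\Pi\|\le7M\tau_1$.

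Apply Lemma~\ref{l3}(a) with $J'=\lceil\eta r/8\rceil$ in place of $J$, and $k=r+2J'+1$. Since
\[
d\tan\frac{\pi k}{2M}=\Big(\frac\pi2+\frac{\pi\eta}8+o(1)\Big)\Theta ,
\]
the probability for each net point is eventually at most $e^{-\eta\Theta J'/2}\le e^{-\eta^2r\Theta/16}$. The union bound tends to zero. None of these estimates depends on $\Pi$.

\subsection{Proof of Theorem \ref{t3}}
Steps 1--4 treat a least squares problem that involves only the noise. Step 5 shows that it is a limit of the problem solved by the raw predictor. Fix $\eta\in(0,1/10)$. Implied constants may depend on $\eta$, the system, the law of $\xi$, and the bound on $T_f/T_p$. Extend the offline noise to an infinite i.i.d.\ sequence, and let
\[
\Lambda=\Big\lceil\frac M{1-\eta}\Big\rceil,\qquad
\omega_j=\frac{\pi(2j-r-1)}{\Lambda},\qquad
\beta=\frac{(1-\eta)\pi r}{\Lambda}.
\]
Let $V$ be the space of real sequences in the span of $e^{\ii\omega_jt}$, $1\le j\le r$. It is shift-invariant and has dimension $r$. Let $\Pi_k$ project $\mathbb R^k$ onto the orthogonal complement of the restriction of $V$ to $\{0,\dots,k-1\}$. For $f\in\mathbb R^p[z]$, define
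\[
(f\xi)(t)=\sum_jf_j^\top\xi(t+j),\qquad
G_k(f)=\min_{w\in V}\sum_{t=0}^{k-1}\big((f\xi)(t)-w(t)\big)^2 .
\]
We also write $G_k$ for the associated bilinear form. On filters of degree below $j$, its matrix is $G_{j,k}=\Xi_{j,k}\Pi_k\Xi_{j,k}^\top$, where $\Xi_{j,k}$ is the Hankel matrix of $\xi$ with $j$ block rows and $k$ columns.

Let $\mathcal N_j=\{f:\deg f<j,\ \sum_if_i^\top CA^i=0\}$, and let $a(z)=\det(zI-A)$. By the Cayley--Hamilton theorem, $\mathcal N_j$ contains all multiples of $a$ of degree below $j$. For $1\le i\le p$, let $f^{i}$ and $\bar f^{i}$ minimize $G_M$ and $G_{M-1}$, respectively, over
\[
\{f\in\mathcal N_{d+1}:f_d=e_i\}.
\]
This set contains $z^{d-n}a(z)e_i$, and Step 2 shows that the minimizers are almost surely unique. Put
\[
z_0=1+1/d,\qquad \alpha(f)=e_1^\top f(z_0),\qquad
\mathcal K=\max_{0\ne f\in\mathcal N_d}\frac{\alpha(f)^2}{G_M(f)} .
\]
We first show that $\mathcal K$ is large, and then that this forces some $|\alpha(f^i)|$ to be large.

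\medskip\noindent\emph{Step 1: the spectral gap.}
We claim that
\begin{equation}\label{gap}
\|\Pi_M\mathbf e(\theta)\|=O\big(\sqrt M e^{-\eta^2r/8}\big)\qquad\text{for }|\theta|\le\beta .
\end{equation}
This is a form of the classical time-bandwidth count \cite{slepian}, which we prove by the usual device of a smooth window.

Let $W(t)$ be the indicator of an interval of length $\Lambda$ centered at $(M-1)/2$, convolved with a centered Gaussian density of variance $\Lambda^2/r$. Then $W\ge0$ and $\sum_lW(t+l\Lambda)=1$. Moreover, $1-W(t)\le2e^{-\eta^2r/8}$ on $[0,M-1]$, and the Fourier transform satisfies $|\widehat W(\omega)|\le\Lambda e^{-\Lambda^2\omega^2/(2r)}$. Poisson summation gives
\[
e^{\ii\omega_0t}\sum_{l\in\mathbb Z}W(t+l\Lambda)e^{\ii(\theta-\omega_0)(t+l\Lambda)}
=\frac1\Lambda\sum_{j\in\mathbb Z}\widehat W(\omega_j-\theta)e^{\ii\omega_jt}.
\]
On $[0,M-1]$, the left side is within $4e^{-\eta^2r/8}$ of $e^{\ii\theta t}$. On the right, the terms with $j\notin[1,r]$ total at most $2\sum_{l\ge0}e^{-\pi^2(\eta r+2l)^2/(2r)}=O(e^{-\eta^2r})$, and the other terms are annihilated by $\Pi_M$. This proves \eqref{gap}.

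Now let $l=\lfloor(d-n-1)/2\rfloor$ and
\[
Q(z)=z^l\,\mathfrak T_l\Big(\frac{z+z^{-1}+1-\cos\beta}{1+\cos\beta}\Big),\qquad f^\circ=aQe_1\in\mathcal N_d .
\]
We have $|Q(e^{\ii\theta})|\le1$ for $\beta\le|\theta|\le\pi$. For $|\theta|\le\beta$, we have $|Q(e^{\ii\theta})|\le Q(1)=\mathfrak T_{2l}(\sec(\beta/2))=e^{O(\Theta)}$. Since $\Theta=o(r)$, \eqref{gap} yields
\[
\E G_M(f^\circ)=v\int\phi_{f^\circ}\|\Pi_M\mathbf e\|^2=O(M).
\]
On the other hand, $Q(z_0)\ge Q(1)\ge\frac12e^{l\beta}$ by \eqref{cheb}, and $1/|a(z_0)|=O(d^n)$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{Klarge}
\log\mathcal K\ge\big((1-\eta)^2\pi-o(1)\big)\Theta .
\end{equation}

\medskip\noindent\emph{Step 2: few eigenvalues are small.}
We claim that, uniformly for $1\le j\le2d$ and $M/2\le k\le M$,
\begin{equation}\label{logdet}
\E\log\det G_{j,k}=o(d\Theta).
\end{equation}
Hadamard's inequality gives $\log\det G_{j,k}\le pj\log k=o(d\Theta)$. For the lower bound, apply Lemma~\ref{l3}(b) to $\Xi_{j,k}\Pi_k$ with $q=r+2pd$ and $R=\sqrt k$, for which the norm condition always holds. It gives
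\[
\Prob\big(\sigma_{\min}(\Xi_{j,k}\Pi_k)\le y\big)\le y\,e^{O(\Theta)},\qquad 0<y\le1 .
\]
Hence $G_{j,k}\succ0$ almost surely, and $\log\|G_{j,k}^{-1}\|\le O(\Theta)+2Y$ for some $Y\ge0$ with $\E Y\le1$.

Let $\nu$ be the number of eigenvalues of $G_{j,k}$ below $vk/2$. Write $G_{j,k}=vkI+E_1-E_2$, where
\[
E_1=\Xi_{j,k}\Xi_{j,k}^\top-vkI,\qquad E_2=\Xi_{j,k}(I-\Pi_k)\Xi_{j,k}^\top\succeq0 .
\]
Each entry of $E_1$ is a sum of $k$ uncorrelated centered terms of variance at most one, so $\E\|E_1\|_F^2\le(pj)^2k$. Also, $\E\tr E_2=vpjr$. By Weyl's inequalities, $\nu$ is at most the total number of eigenvalues of $E_1$ and $E_2$ of modulus above $vk/4$. Therefore
\[
\E\nu\le\frac{16(pj)^2}{v^2k}+\frac{4pjr}{k}=O(\Theta).
\]
Eventually $vk/2\ge1$, and then $-\log\det G_{j,k}\le\nu\,O(\Theta)+2pjY$. The right side has expectation $O(\Theta^2+d)=o(d\Theta)$, which proves \eqref{logdet}.

\medskip\noindent\emph{Step 3: adding one block row or one column.}
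Let $R_j$ be the $p\times p$ Schur complement of $G_{j,M-1}$ in $G_{j+1,M-1}$, so that
\[
b^\top R_jb=\min\{G_{M-1}(f):\deg f\le j,\ f_j=b\}.
\]
Restricting the minimum for $R_{j+1}$ to multiples of $z$ shows that $R_{j+1}\preceq R_j'$, where $R_j'$ is $R_j$ computed from the shifted noise. Thus $\E\log\det R_j$ is non-increasing in $j$. By \eqref{logdet},
\[
\E\log\det R_d\ge\frac1d\,\E\log\frac{\det G_{2d,M-1}}{\det G_{d,M-1}}=o(\Theta).
\]
Since $R_d\preceq pMI$, we have $0\le\log(pM\|R_d^{-1}\|)\le p\log(pM)-\log\det R_d$. By Markov's inequality,
\begin{equation}\label{Rbound}
\|R_d^{-1}\|\le e^{o(\Theta)}\quad\text{with probability }1-o(1).
\end{equation}

For the columns, let
\[
\varphi_t=\col\big(\Lambda^{-1/2}(e^{\ii\omega_jt})_{j=1}^r,\ \xi(t),\dots,\xi(t+d-1)\big),\qquad
\Sigma_k=\sum_{t=0}^{k-1}\varphi_t\varphi_t^* .
\]
Let $F_k$ be the leading $r\times r$ block of $\Sigma_k$. Then $\det\Sigma_k=\det F_k\det G_{d,k}$, and $F_k\preceq F_\Lambda=I$ for $k\le M$. Consider
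\[
Z_k\triangleq\frac{\det\Sigma_k}{\det\Sigma_{k-1}}=1+\varphi_{k-1}^*\Sigma_{k-1}^{-1}\varphi_{k-1}\ge1 .
\]
Removing $\varphi_0$ from $\Sigma_{k-1}$ cannot decrease this quadratic expression. The result has the law of $Z_{k-1}$, because a time shift multiplies the first $r$ coordinates by constants of modulus one. Hence $\E\log Z_k$ is non-increasing in $k$. With $k_0=M-\lceil\eta M\rceil$, \eqref{logdet} gives
\begin{equation}\label{Zavg}
\E\log Z_M\le\frac{1}{\eta M}\,\E\log\frac{\det\Sigma_M}{\det\Sigma_{k_0}}
\le\frac{-\log\det F_{k_0}}{\eta M}+o(\Theta).
\end{equation}

Eventually $\Lambda-k_0+1\le3\eta M$ and $\Lambda-r\ge M$. The quadratic form of $F_{k_0}$ at a unit vector equals $\Lambda^{-1}\sum_{t<k_0}\phi_f(2\pi t/\Lambda)$ for a unit scalar filter $f$ of length $r$. This sum contains a term at least as large as the $(\Lambda-k_0+1)$-th largest of the $\Lambda$ grid values. Lemma~\ref{l2}, with $(p,d,M)$ replaced by $(1,r,\Lambda-r)$, therefore gives
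\[
F_{k_0}\succeq\Lambda^{-2}e^{-12\eta r}I .
\]
Also, $\tr(I-F_{k_0})\le3\eta r$. Applying $\log(1/y)\le(1-y)(1+\log(1/y))$, valid on $(0,1]$, to the eigenvalues yields
\[
-\log\det F_{k_0}\le3\eta r\,(1+2\log\Lambda+12\eta r).
\]
By \eqref{Zavg}, $\E\log Z_M\le36\eta r^2/M+o(\Theta)\le C_1\eta\Theta$ eventually, where $C_1$ depends only on the bound on $r/d$. Hence
\begin{equation}\label{Zbound}
Z_M\le e^{\sqrt\eta\,\Theta}\quad\text{with probability at least }1-C_1\sqrt\eta .
\end{equation}

\medskip\noindent\emph{Step 4: the fitted filter is large.}
We combine an order update with a time update, as in fast least squares algorithms \cite{morf}. Let $\pi_0=\det F_{M-1}/\det F_M>0$, which is the last diagonal entry of $\Pi_M$. Dropping the last sample from a regression is equivalent to adding the last coordinate vector as a regressor. Thus
\[
G_M(f)=G_{M-1}(f)+\zeta(f)^2,\qquad
\zeta(f)\triangleq\pi_0^{-1/2}\,e_M^\top\Pi_M\big((f\xi)(t)\big)_{t=0}^{M-1}.
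\]
Let $\gamma\in\mathcal N_d$ satisfy $G_M(\gamma,f)=\zeta(f)$ for all $f\in\mathcal N_d$. Put $\chi=\zeta(\gamma)$, which is the maximum of $\zeta^2/G_M$ on $\mathcal N_d$. The maximum over all filters of degree below $d$ is $1-\det G_{d,M-1}/\det G_{d,M}$, so
\begin{equation}\label{lev}
\pi_0(1-\chi)\ge1/Z_M .
\end{equation}

If $f\in\mathcal N_d$, then $zf\in\mathcal N_{d+1}$ and $\alpha(zf)=z_0\alpha(f)$. Since $V$ is shift-invariant, we also have $G_{M-1}(zf)\le G_M(f)$. Hence $z_0^2\mathcal K$ is at most the maximum of $\alpha^2/G_{M-1}$ on $\mathcal N_{d+1}$.

That space is the $G_{M-1}$-orthogonal sum of $\mathcal N_d$ and the span of the $\bar f^i$, so the maximum is the sum of the maxima on the two parts. On $\mathcal N_d$, it equals $\mathcal K+\alpha(\gamma)^2/(1-\chi)$ by the Sherman--Morrison formula. The Gram matrix of the $\bar f^i$ dominates $R_d$. As $z_0^2-1\ge2/d$, we obtain
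\begin{equation}\label{shift}
\frac2d\,\mathcal K\le\frac{\alpha(\gamma)^2}{1-\chi}+\|R_d^{-1}\|\sum_{i=1}^p\alpha(\bar f^i)^2 .
\end{equation}

We now bound both terms by $\alpha_*\triangleq\max_i|\alpha(f^i)|$. The normal equations give
\begin{equation}\label{rls}
f^i=\bar f^i-\zeta(\bar f^i)\gamma,\qquad \zeta(f^i)=(1-\chi)\zeta(\bar f^i).
\end{equation}
The first entry of $\xi(M+d-1)$ affects neither $\bar f^1$ nor $\gamma$, and it enters $\zeta(\bar f^1)$ with coefficient $\sqrt{\pi_0}$. So $\alpha(f^1)$ is an affine function of this entry with slope $-\sqrt{\pi_0}\,\alpha(\gamma)$. By the density bound, with probability at least $1-2\rho/M$,
\[
|\alpha(\gamma)|\le M\alpha_*/\sqrt{\pi_0}.
\]
Moreover, $\zeta(f^i)^2\le G_M(f^i)\le G_M(z^{d-n}ae_i)=O(M)$. On the same event, \eqref{lev} and \eqref{rls} therefore give $|\alpha(\bar f^i)|=O(M^{3/2}Z_M\alpha_*)$. Substituting into \eqref{shift} yields
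\[
\mathcal K\le O(M^4)\,Z_M^2\,\big(1+\|R_d^{-1}\|\big)\,\alpha_*^2 .
\]
By \eqref{Klarge}, \eqref{Rbound}, and \eqref{Zbound}, with probability at least $1-C_1\sqrt\eta-o(1)$,
\[
\log\alpha_*\ge\big((1-\eta)^2\pi/2-\sqrt\eta-o(1)\big)\Theta .
\]
Since $z_0^d\le e$, some entry of some coefficient $f^i_j$ with $j<d$ has modulus at least $(\alpha_*-e)/(ed)$. Choose $\eta$ small in terms of $\varepsilon$. For all late members of the sequence,
\begin{equation}\label{big}
\Prob\Big(\max_{i\le p,\ j<d}\|f^i_j\|_\infty>Me^{(\pi/2-\varepsilon)\Theta}\Big)>1-\frac\varepsilon2 .
\end{equation}

\medskip\noindent\emph{Step 5: passage to the predictor.}
Fix such a member, with $2\rho/M\le\varepsilon/2$. We first construct the offline trajectory. For $z\in\mathbb C$ outside the spectrum of $A$ and $b\in\mathbb C^m$, let
\[
\psi(z,b)=\col\big(b,zb,\dots,z^{T-1}b,(zI-A)^{-1}Bb\big)\in\mathbb C^r .
\]
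These vectors span $\mathbb C^r$. Indeed, a linear functional that annihilates them gives a rational function of $z$ whose polynomial and strictly proper parts both vanish, and so the functional is zero by controllability. Hence the determinant of $\Psi=[\psi(z_1,b_1)\ \cdots\ \psi(z_r,b_r)]$ is a nonzero rational function of the parameters.

The parameters with $(z_{r+1-j},b_{r+1-j})=\overline{(z_j,b_j)}$ for all $j$ form the image of $\mathbb R^{(m+1)r}$ under a complex-linear automorphism. A nonzero polynomial cannot vanish on an open part of this set. We may therefore choose such parameters with $\det\Psi\ne0$ and each $z_j$ arbitrarily close to $e^{\ii\omega_j}$. Then
\[
u(t)=\sum_{j=1}^rz_j^tb_j,\qquad x(t)=\sum_{j=1}^rz_j^t(z_jI-A)^{-1}Bb_j
\]
is a real trajectory, and $\col(\mathcal H_u,X)=\Psi\,[z_j^t]_{j,t}$. It satisfies \eqref{rank}, and its projector $\Pi$ tends to $\Pi_M$ as $z_j\to e^{\ii\omega_j}$.

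Redefine $f^i$ using the objective $\|f^\top\Xi_{d+1}\Pi\|^2$ in place of $G_M(f)$. Almost surely, these minimizers are continuous in $\Pi$ at $\Pi_M$. By Fatou's lemma, we can fix a trajectory for which \eqref{big} still holds.

Next, let $N\to0$. By Lemma~\ref{l3}(b), $s>0$ almost surely, and then $\tilde H_1$ has full row rank. For $i\le p$, row $i$ of $\tilde Y_f\tilde H_1^\dagger$ is thus the unique least squares fit of row $i$ of $\tilde Y_f$ by the rows of $\tilde H_1$. Let $k_i^\top$ be the part of this row that multiplies $\mathbf{y_{ini}}+\delta$. Let $\Pi+P_x$ be the orthogonal projector onto $\ker\mathcal H_u$, so that $P_x$ and $XP_x$ have rank $n$. Eliminating the input coefficients shows that $\col(-k_i,e_i)$ minimizes
\begin{equation}\label{pen}
\|f^\top\Xi_{d+1}\Pi\|^2+N^{-2}\big\|f^\top(\mathcal O_{d+1}X+N\Xi_{d+1})P_x\big\|^2
\end{equation}
over all $f\in\mathbb R^{p(d+1)}$ with $f_d=e_i$.

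We have $f^{i\top}\mathcal O_{d+1}=0$, and $\mathcal O_dXP_x$ has rank $n$. An $O(N)$ change in the first $pd$ entries of $f^i$ therefore makes the second term vanish. So the minimum of \eqref{pen} is at most $\|f^{i\top}\Xi_{d+1}\Pi\|^2+O(N)$. Since $s>0$, the minimizers are bounded as $N\to0$. Every limit point lies in $\mathcal N_{d+1}$ and has a first term no larger than that of $f^i$. By uniqueness, $\col(-k_i,e_i)\to f^i$ almost surely.

By \eqref{big} and Fatou's lemma, there is $N_0>0$ with the following property. For each $N\le N_0$, with probability at least $1-\varepsilon/2$, some $k_i$ has an entry of modulus above $Me^{(\pi/2-\varepsilon)\Theta}$. Condition on such offline noise and on all online noise entries except the one that this entry multiplies. Whatever $h$ is, entry $i$ of $\yt-\yp$ is an affine function of the remaining entry of $\xi$, with slope of modulus above $NMe^{(\pi/2-\varepsilon)\Theta}$. Its modulus is therefore below $Ne^{(\pi/2-\varepsilon)\Theta}$ with probability at most $2\rho/M\le\varepsilon/2$. This proves the theorem.

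\subsection{Proof of Proposition \ref{p1}}
Let $\hat\Delta=\hat{\mathcal H}-\mathcal H$. The TSVD is a best rank-$r$ approximation, so $\|\hat\Delta\|\le2\|\tilde{\mathcal H}-\mathcal H\|\le2\sqrt{pTM}N$. For small $N$, the matrix $\hat H_1$ has rank exactly $r$. Hence $\hat g=\hat H_1^\dagger\tilde h$ tends to $g^*$, uniformly over the noise. With $P=\hat H_1\hat H_1^\dagger$,
\[
\yh-\yp=K\big(P(\tilde h-h)-(I-P)(H_1-\hat H_1)g^*\big)+[-K\ \ I]\,\hat\Delta\hat g .
\]
Taking norms proves the claim.

\subsection{Proof of Proposition \ref{p2}}
Since $pd>n$, there is a nonzero filter $f$ with $f^\top\mathcal O_d=0$. After multiplying it by a power of $z$, we may assume that $f_{d-1}^\top e_i\ne0$ for some $i$. Then $w=\col(0,\dots,0,e_i)$ is not in the range of $H_1$.

For $0<\epsilon\le N$, let the offline noise be $\epsilon e_i$ at time $M+d-2$, $Ne_i$ at time $M+d-1$, and zero otherwise. Choose the online noise so that $\tilde h=h+Nw$. Then $\tilde H_1=H_1+\epsilon we_M^\top$, and $\tilde H_1g=\tilde h$ is equivalent to
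\[
H_1g=h,\qquad g_M=N/\epsilon .
\]
By hypothesis, $\ker H_1$ contains a vector with nonzero last entry. These equations are thus solvable, and $\tilde g=\tilde H_1^\dagger\tilde h$ solves them with $\|\tilde g\|=O(1/\epsilon)$. The prediction error is $\Delta_2\tilde g$. Its $i$-th entry is $\epsilon\tilde g_{M-1}+N^2/\epsilon$, which is unbounded as $\epsilon\to0$.

\end{document}
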